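\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Mortality and Healthcare with Younger Heirs:\\ a Sharp Threshold under Epstein-Zin Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far Aurand and Huang's results on optimal consumption, investment, and healthcare extend when heirs are younger than the deceased. We keep their hypotheses, which include elasticity of intertemporal substitution $\psi>1$ and risk aversion $\gamma>1/\psi$. At each death, a fraction $\zeta<1$ of wealth is inherited and log mortality falls by an independent bounded gap $L\ge0$. We solve the control problem through a nonlocal Hamilton-Jacobi-Bellman equation. Behavior in old age is decided by an index $\rho$ that depends only on $\zeta$, $\gamma$, and the law of $L$. The marginal efficacy of optimal healthcare tends to its known limit $\psi-1$ if and only if $\rho\le\psi-1$. Beyond this threshold, the consumption-wealth ratio grows like a sublinear power of mortality. If $L$ is also non-arithmetic, the marginal efficacy tends to $\rho$, so that the old-age Gompertz slope no longer depends on $\psi$. For constant gaps that meet an explicit condition, we prove a lower bound on mortality growth at all ages. For every sufficiently large constant gap, the growth rate of mortality has no limit.
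\end{abstract}

\textbf{MSC (2020):} 91G10, 93E20, 60K05.

\section{Introduction}\label{sec:intro}

Adult mortality rises by a nearly constant percentage with each year of age, a regularity due to Gompertz \cite{Gompertz}. Guasoni and Huang \cite{GH} made this percentage a matter of choice. In their model, spending a fraction $h$ of wealth on healthcare lowers the growth rate of mortality from $\beta$ to $\beta-g(h)$, where $g$ is a concave \emph{efficacy function}, and a fraction $\zeta$ of wealth survives each death. Aurand and Huang \cite{AH} solved the problem under Epstein-Zin preferences, with relative risk aversion $\gamma$ and elasticity of intertemporal substitution (EIS) $\psi$. In both solutions, the consumption-wealth ratio is asymptotically affine in mortality, and optimal healthcare $h^*$ satisfies
\begin{equation}\label{old}
g'(h^*)\to\psi-1\quad\hbox{as mortality tends to infinity}.
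\end{equation}
The Gompertz law thus reappears in old age. Its slope is set by $\beta$, $g$, and the EIS, with no role for estate taxes and no separate role for risk aversion.

Both papers assume that the heir has the same mortality rate as the deceased. This is motivated in \cite[Section 2.1]{GH} by a surviving spouse of similar age, and it is built into the bequest utility of \cite{AH}; see Remark 4.4 there. Other models of health investment, such as \cite{Grossman}, \cite{HPS}, and \cite{FZ}, follow a single life. To our knowledge, it has not been determined how large an age difference \eqref{old} can tolerate.

In this paper, we answer this question exactly. Wealth passes along a dynasty, in the spirit of Barro \cite{Barro}, and each death multiplies the mortality rate by an independent copy of $e^{-L}$. The gap $L\ge0$ is bounded, and $L\equiv0$ gives back \cite{AH}. Define the \emph{succession index}
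\begin{equation}\label{rho}
\rho:=\inf\Big\{z>0:\ \E\big[(\zeta e^{L/z})^{1-\gamma}\big]^{\frac1{1-\gamma}}\le1\Big\}.
\end{equation}
Under the hypotheses of \cite{AH} and for $\zeta<1$, Theorem~\ref{thm:old} shows that \eqref{old} holds if and only if $\rho\le\psi-1$. Unless $\rho>\psi-1$ and $L$ is arithmetic, the correct law is
\begin{equation}\label{new}
g'(h^*)\to\max\{\psi-1,\rho\}.
\end{equation}
Above the threshold, the old-age slope depends on the estate tax, the gap, and risk aversion, but not on the EIS. The separation of $\gamma$ from $\psi$ in \cite{AH} is what makes this exchange of roles visible. Consumption changes as well: in terms of mortality $m$, the consumption-wealth ratio has order $m$ below the threshold, $m/\log m$ at it, and $m^{(\psi-1)/\rho}$ above it. The affine asymptote of \cite[Lemma 4.2]{AH} is lost at a second, earlier threshold, which we also identify.

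A constant gap is arithmetic, and we treat it separately. Under an explicit condition that always holds for $\gamma<1$, Theorem~\ref{thm:lower} gives a lower bound on mortality growth that is valid at every age and involves no preference parameter. Theorem~\ref{thm:osc} shows that for every sufficiently large constant gap, healthcare spending oscillates forever. The exception made before \eqref{new} therefore cannot be removed.

The gap turns the differential equation of \cite{AH} into a nonlocal one. In place of the Perron construction with concave functions in \cite{GH}, we use an iteration over generations and a one-sided maximum principle. Some of our tools have well-known sources. Finding a power law from a moment equation such as \eqref{rho} and the renewal theorem goes back to Kesten \cite{Kesten} and Goldie \cite{Goldie}. Log-periodic behavior is classical for linear equations with a rescaled argument; see Kato and McLeod \cite{KM}. Verification by perturbing the candidate value function is used in \cite{DN} and \cite{HHJ2}.

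With the US parameters of \cite{AH}, the threshold is a constant gap of about 4.8 years. If the gap is uniform between 25 and 35 years, the limiting growth rate of mortality is 6.85\%, against 0.38\% with no gap.

Section~\ref{sec:EZ} describes the dynasty and its preferences. Section~\ref{sec:PF} derives the nonlocal equation and proves a verification theorem. Section~\ref{sec:results} states the main results, and Section~\ref{sec:cal} evaluates them numerically. Appendix~\ref{sec:proofs} contains the remaining proofs.

\section{Epstein-Zin Preferences with Younger Heirs}\label{sec:EZ}

Fix a discount rate $\delta>0$, a natural growth rate of mortality $\beta>0$, a riskfree rate $r>0$, and a risky asset with excess return $\mu\in\R$ and volatility $\sigma>0$. Two assumptions are in force throughout. The first collects the hypotheses of \cite[Theorem 4.1]{AH}.

\begin{assump}\label{A1}
We have $\psi>1$, $1/\psi<\gamma\ne1$, and
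\[
k:=\delta\psi+(1-\psi)\Big(r+\frac{\mu^2}{2\gamma\sigma^2}\Big)>0.
\]
The function $g$ is continuous on $[0,\infty)$ and twice differentiable on $(0,\infty)$, with $g(0)=0$, $g'>0$, $g''<0$, $g'(0+)=\infty$, and $g'(\infty)=0$. Moreover, $g(I(\psi-1))<\beta$, where $I:=(g')^{-1}$.
\end{assump}

\begin{assump}\label{A2}
We have $\zeta\in(0,1)$, and the law $\lambda$ of $L$ is supported in $[0,\bar\ell]$ for some $\bar\ell\in(0,\infty)$.
\end{assump}

We will use the constants
\[
\theta:=\frac{1-\gamma}{1-1/\psi}<1,\qquad \nu:=-\frac\theta\psi=\frac{\gamma-1}{\psi-1},\qquad \alpha:=(\psi-1)\log\frac1\zeta>0 .
\]

Consider a filtered probability space that satisfies the usual conditions and has a trivial initial $\sigma$-algebra. It carries a Brownian motion $B$ and a Poisson random measure on $(0,\infty)^2\times[0,\bar\ell]$ with intensity $dt\,dz\,\lambda(d\ell)$, both relative to the filtration. A \emph{strategy} $(c,\pi,h)$ of consumption, investment, and healthcare is progressively measurable, with $c,h\ge0$ and $\int_0^T(c_t+\pi_t^2+h_t)dt<\infty$ a.s.\ for all $T$.

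Wealth $X$ and mortality $M$ start from $x,m>0$. Between deaths they follow
\begin{equation}\label{dyn}
dX_t=X_t(r+\mu\pi_t-h_t)dt-c_tdt+X_t\sigma\pi_tdB_t,\qquad dM_t=(\beta-g(h_t))M_tdt .
\end{equation}
A point $(t,z,\ell)$ of the Poisson measure is a \emph{death} if $z\le M_{t-}$, and then
\[
X_t=\zeta X_{t-},\qquad M_t=e^{-\ell}M_{t-}.
\]
Thus deaths occur at rate $M$. Since $M_t\le me^{\beta t}$, only finitely many points matter on a bounded time interval, and $(X,M)$ is constructed from one point to the next. We only consider strategies for which $X>0$.

Preferences are given by the Epstein-Zin aggregator (see \cite{DE})
\[
f(c,v):=\delta\frac{c^{1-1/\psi}}{1-1/\psi}\big((1-\gamma)v\big)^{1-1/\theta}-\delta\theta v,\qquad c\ge0,\ (1-\gamma)v>0 .
\]

\begin{definition}\label{def:V}
A \emph{utility process} of a strategy is an adapted c\`adl\`ag process $V$ with $(1-\gamma)V>0$ such that, for all $0\le t\le T<\infty$, we have $\E[\int_0^T|f(c_s,V_s)|ds+|V_T|]<\infty$ and
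\begin{equation}\label{V}
V_t=\E_t\bigg[\int_t^Tf(c_s,V_s)ds+V_T\bigg],
\end{equation}
and such that, for some constant $C>0$,
\begin{equation}\label{nobubble}
V_t\le\frac{(CX_t)^{1-\gamma}}{1-\gamma}\qquad\forall t\ge0 .
\end{equation}
\end{definition}

\begin{remark}
Some condition at infinity must accompany \eqref{V}; see \cite{HHJ1}, and \cite{Tai} for recent developments. Condition \eqref{nobubble} says that the future is never worth more than a fixed multiple of current wealth. It takes the place of the transversality and $k$-admissibility conditions in \cite{AH}. We neither claim nor need that every strategy has exactly one utility process.
\end{remark}

By \eqref{V}, a utility process is of class (D) on bounded intervals. We will use the following standard comparison argument.

\begin{proposition}\label{prop:comp}
Let $Y^1,Y^2$ be adapted and c\`adl\`ag on $[0,T]$, with $(1-\gamma)Y^i>0$. Suppose that $Y^1+\int_0^\cdot f(c_s,Y^1_s)ds$ is a local submartingale, $Y^2+\int_0^\cdot f(c_s,Y^2_s)ds$ is a local supermartingale, and $(Y^1-Y^2)^+$ is of class (D). Then
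\[
(Y^1_0-Y^2_0)^+\le e^{-\delta\theta T}\,\E\big[(Y^1_T-Y^2_T)^+\big].
\]
\end{proposition}

\begin{proof}
As $\theta<1$, the map $v\mapsto f(c,v)+\delta\theta v$ is nonincreasing. Hence the finite variation part of $D_t:=e^{-\delta\theta t}(Y^1_t-Y^2_t)$ is nondecreasing on $\{D_->0\}$. By the Tanaka-Meyer formula, $D^+-D_0^+$ dominates a local martingale starting from zero. Localize and use the class (D) property.
\end{proof}

\section{Problem Formulation}\label{sec:PF}

The value function is
\begin{equation}\label{problem}
v(x,m):=\sup\{V_0:\ V\hbox{ is a utility process of some strategy}\}.
\end{equation}
We call a strategy \emph{optimal} if it has a utility process and all its utility processes start from $v(x,m)$.

\subsection{Reduction to a Nonlocal Equation}

The Hamilton-Jacobi-Bellman equation for \eqref{problem} is
\begin{align*}
0=\sup_{c,h\ge0,\ \pi\in\R}\Big\{&f(c,w)+\big((r+\mu\pi-h)x-c\big)w_x+\tfrac12\sigma^2\pi^2x^2w_{xx}+(\beta-g(h))mw_m\Big\}\\
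&+m\big(\E[w(\zeta x,e^{-L}m)]-w(x,m)\big).
\end{align*}
Define
\[
H(p):=\inf_{h\ge0}\big\{(\beta-g(h))p+(\psi-1)h\big\},\qquad p\in[0,1].
\]
For $p>0$, the infimum is attained at $h=I((\psi-1)/p)$. It follows that $H(0)=0$ and that $H$ is concave, $C^1$ on $[0,1]$, and twice differentiable on $(0,1)$, with
\begin{equation}\label{H'}
0<\beta-g(I(\psi-1))\le H'(p)=\beta-g\big(I((\psi-1)/p)\big)\le\beta .
\end{equation}
We extend $H$ to $\R$ by its tangents at $0$ and $1$, and set $\underline\beta:=H(1)$, as in \cite{AH}. The ansatz
\begin{equation}\label{w}
w(x,m)=\delta^\theta\frac{x^{1-\gamma}}{1-\gamma}u(m)^\nu
\end{equation}
leads to
\begin{equation}\label{Eu}
u(m)=k+H\Big(\frac{mu'(m)}{u(m)}\Big)+\frac m\nu\bigg(\zeta^{1-\gamma}\,\frac{\E[u(e^{-L}m)^\nu]}{u(m)^\nu}-1\bigg),\qquad m>0 .
\end{equation}
We call a solution of \eqref{Eu} \emph{regular} if it is $C^1$, $u\ge k$, and $0<mu'/u\le1$. For such a solution, set
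\begin{equation}\label{hbar}
\bar h(m):=I\Big((\psi-1)\frac{u(m)}{mu'(m)}\Big).
\end{equation}

\subsection{A Verification Theorem}

\begin{theorem}\label{thm:ver}
Let $u$ be a regular solution of \eqref{Eu}. Then $v$ equals the function $w$ in \eqref{w}, and
\begin{equation}\label{opt}
c^*_t:=u(M_t)X_t,\qquad \pi^*_t:=\frac{\mu}{\gamma\sigma^2},\qquad h^*_t:=\bar h(M_t)
\end{equation}
is an optimal strategy.
\end{theorem}

\begin{proof}
Take any strategy, and write $U_t:=u(M_t)$ and $P_t:=M_tu'(M_t)/u(M_t)$. For a positive, adapted, absolutely continuous process $S$, let $W_t:=S_t^{-\nu}w(X_t,M_t)$. By It\^o's formula and \eqref{Eu},
\[
W_t+\int_0^tf(c_s,W_s)ds-\int_0^t\frac{(1-\gamma)W_s}{\psi-1}\,\Gamma_sds
\]
is a local martingale, where
\begin{align*}
\Gamma:={}&\Big[\psi\Big(\frac cX\Big)^{1-1/\psi}\Big(\frac US\Big)^{1/\psi}-(\psi-1)\frac cX\Big]-U+\frac{\dot S}S\\
&-\tfrac12(\psi-1)\gamma\sigma^2(\pi-\pi^*)^2-\big[(\beta-g(h))P+(\psi-1)h-H(P)\big].
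\end{align*}
The second line is nonpositive and vanishes under \eqref{opt}. The first bracket is at most $U/S$, by Young's inequality. We now make three choices of $S$.

(i) Let $V$ be any utility process. Fix $\eta>0$ and take $S_t=1+\eta\exp(\int_0^tU_sds)$. Then $\dot S=U(S-1)$, so $\Gamma\le0$. For $T\ge1$ and $s\in[T-1,T]$, we have $M_s\ge e^{-\beta}M_T$, whence $U_s\ge e^{-\beta}U_T$ by regularity. Therefore
\[
S_T\ge\eta e^{k(T-1)}\exp(e^{-\beta}U_T)\ge\eta e^{k(T-1)-\beta}\,U_T .
\]
Since
\[
\big((1-\gamma)W_T\big)^{\frac1{1-\gamma}}=\big(\delta^\psi S_T/U_T\big)^{\frac1{\psi-1}}X_T,
\]
condition \eqref{nobubble} gives $V_T\le W_T$ for a large deterministic $T$.

If $\gamma<1$, then $(V-W)^+\le V$. If $\gamma>1$, then $(V-W)^+\le|W|$; on $[0,T]$, this is at most a constant times $X^{1-\gamma}$, and hence a constant times $|V|$ by \eqref{nobubble}. In both cases Proposition~\ref{prop:comp} applies and yields $V_0\le(1+\eta)^{-\nu}w(x,m)$. Letting $\eta\downarrow0$, we get $v\le w$.

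(ii) Now use \eqref{opt}. Between deaths, $M$ solves an autonomous equation whose right side is continuous, positive, and at most $\beta M$, so the strategy is well defined. Take $S\equiv1$ and denote the resulting $W$ by $W^*$. Then $\Gamma=0$ and $f(c^*,W^*)=\theta(U-\delta)W^*$. On $[0,T]$, the processes $U$, $1/U$, and $h^*$ are bounded, and the number of deaths is dominated by a Poisson variable. Solving \eqref{dyn} therefore gives $\E[\sup_{t\le T}|W^*_t|]<\infty$. Hence $W^*$ satisfies \eqref{V}, and it satisfies \eqref{nobubble} because $U\ge k$. Thus $v=w$.

(iii) Let $V$ be any utility process of \eqref{opt}, and take $S_t=(1-e^{-k(T-t)})^\psi$ for $t<T$. Then $\Gamma=\psi(U-k)(S^{-1/\psi}-1)\ge0$. As $t\uparrow T$, the process $W_t$ tends to $0$ if $\gamma<1$ and to $-\infty$ if $\gamma>1$. In both cases $(W_t-V_t)^+\to0$ a.s., and $(W-V)^+\le|V|+|W^*|$. Apply Proposition~\ref{prop:comp} on $[0,t]$ and let $t\uparrow T$ to get $V_0\ge S_0^{-\nu}w(x,m)$. Letting $T\to\infty$ gives $V_0\ge w(x,m)$.
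\end{proof}

\section{The Main Results}\label{sec:results}

We first solve the control problem, then describe old age, and finally specialize to constant gaps. Assumptions~\ref{A1} and \ref{A2} remain in force.

\subsection{Optimal Strategies}

\begin{lemma}\label{lem:exist}
Equation \eqref{Eu} has a unique regular solution $u$. It is $C^2$, with $mu'/u<1$ and $u(0+)=k$.
\end{lemma}

\begin{proof}
See Section~\ref{pf:exist}.
\end{proof}

For $L\equiv0$, equation \eqref{Eu} is the differential equation of \cite[Lemma 4.2]{AH}. The solution found there is strictly increasing, concave, and at least $k$, hence regular. We denote it by $u^\circ$, and its healthcare rule \eqref{hbar} by $\bar h^\circ$.

\begin{theorem}\label{thm:main}
With $u$ from Lemma~\ref{lem:exist}, the value function is \eqref{w} and the strategy \eqref{opt} is optimal. Moreover, $u\le u^\circ$ and $\bar h\le\bar h^\circ$ on $(0,\infty)$.
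\end{theorem}

\begin{proof}
See Section~\ref{pf:main}.
\end{proof}

While the first member of the dynasty is alive, mortality follows the deterministic \emph{mortality curve}
\[
\bar M'_t=\big(\beta-g(\bar h(\bar M_t))\big)\bar M_t,\qquad \bar M_0=m,
\]
which tends to infinity by \eqref{H'}. By Theorem~\ref{thm:main}, it never falls below the curve of \cite{AH} with the same starting point.

\subsection{The Threshold in Old Age}

By \eqref{w}, the state $(x,m)$ has a certainty equivalent proportional to $x\,u(m)^{-1/(\psi-1)}$. If the marginal efficacy $g'(\bar h)$ were a constant $z$, this would be proportional to $xm^{-1/z}$, and a death would multiply it by $\zeta e^{L/z}$. The index $\rho$ in \eqref{rho} is thus the marginal efficacy below which the heir's youth would outweigh the loss of wealth.

Call $L$ \emph{arithmetic} if it takes its values in $d\,\mathbb Z$ for some $d>0$. Define
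\[
\Xi:=\big(\zeta e^{L/(\psi-1)}\big)^{1-\gamma},\qquad K_1:=\frac{\E[\Xi]-1}\nu,\qquad K_2:=\E\big[\Xi\,(e^L-1)\big].
\]

\begin{theorem}\label{thm:old}
The following hold as $m\to\infty$.
\begin{itemize}
\item[(i)] If $\rho<\psi-1$, then $K_1>0$, $u(m)\sim K_1m$, and $\bar h(m)\to I(\psi-1)$. Furthermore,
\begin{equation}\label{affine}
u(m)-K_1m\to\begin{cases}\dfrac{K_1(k+\underline\beta)}{K_1-K_2}&\hbox{if }K_1>K_2,\\[1.5ex] \infty&\hbox{if }K_1\le K_2.\end{cases}
\end{equation}
\item[(ii)] If $\rho=\psi-1$, then $u(m)\sim\E[L\,\Xi]\,m/\log m$ and $\bar h(m)\to I(\psi-1)$.
\item[(iii)] If $\rho>\psi-1$, then $u(m)/m^{(\psi-1)/\rho}$ stays between two positive constants, and
\[
\liminf\bar h(m)\le I(\rho)\le\limsup\bar h(m).
\]
If in addition $L$ is not arithmetic, then $u(m)/m^{(\psi-1)/\rho}$ converges and $\bar h(m)\to I(\rho)$.
\end{itemize}
In particular, $\bar h(m)\to I(\psi-1)$ if and only if $\rho\le\psi-1$. If $\rho\le\psi-1$ or $L$ is not arithmetic, then
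\begin{equation}\label{slope}
\lim_{t\to\infty}\frac{\bar M'_t}{\bar M_t}=\beta-g\big(I(\max\{\psi-1,\rho\})\big).
\end{equation}
\end{theorem}

\begin{proof}
See Section~\ref{pf:old}.
\end{proof}

For $L\equiv0$ we have $\rho=K_2=0$, and \eqref{affine} reduces to the asymptote in \cite[Lemma 4.2]{AH}.

\begin{remark}
The index $\rho$ is nondecreasing in $\zeta$ and, by the power mean inequality, nonincreasing in $\gamma$. For non-arithmetic gaps above the threshold, heavier estate taxes and greater risk aversion therefore both work toward slower aging. Rare young heirs matter very differently on the two sides of $\gamma=1$. If $\gamma<1$, an event of arbitrarily small probability forces $\rho>\psi-1$ once the gap on that event is large enough. If $\gamma>1$, then $\rho=0$ exactly when $\P(L=0)\ge\zeta^{\gamma-1}$, whatever the other values of $L$.
\end{remark}

\subsection{A Constant Gap}

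Let $L\equiv\ell>0$. Then $\rho=\ell/\log(1/\zeta)$, and the threshold condition $\rho\le\psi-1$ reads
\[
e^{-\ell}\ge\zeta^{\psi-1}.
\]
One might suspect that beyond the threshold the agent would rather die and hand over to the heir. This never happens.

\begin{proposition}\label{prop:life}
If $L\equiv\ell>0$, then $v(x,m)>v(\zeta x,e^{-\ell}m)$ and $\bar h(m)\ge\bar h(e^{-\ell}m)$ for all $x,m>0$.
\end{proposition}

\begin{proof}
See Section~\ref{pf:life}.
\end{proof}

The next result limits the effect of healthcare at all ages, and not only asymptotically.

\begin{theorem}\label{thm:lower}
Let $L\equiv\ell>0$, and assume that
\begin{equation}\label{proviso}
e^{-\ell}\,\frac{1-\zeta^{1-\gamma}}{1-\gamma}\le\log\frac1\zeta,
\end{equation}
which is automatic for $\gamma<1$. Set $z_\ell:=(1-e^{-\ell})/\log(1/\zeta)$. Then $\bar h(m)<I(z_\ell)$ for all $m>0$, so that
\[
\frac{\bar M'_t}{\bar M_t}>\beta-g(I(z_\ell))\qquad\forall t\ge0 .
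\]
\end{theorem}

\begin{proof}
See Section~\ref{pf:lower}.
\end{proof}

This improves on the bound $\beta-g(I(\psi-1))$ of \cite[Remark 4.3]{AH} whenever $z_\ell>\psi-1$. In that case, Theorem~\ref{thm:old}~(iii) shows that $z_\ell$ cannot be replaced by any number larger than $\ell/\log(1/\zeta)$.

Our last result provides examples in which \eqref{slope} fails.

\begin{theorem}\label{thm:osc}
Fix all parameters except the gap. There exist $h_0,\ell_0>0$ such that, if $L\equiv\ell\ge\ell_0$, then
\[
\liminf_{m\to\infty}\bar h(m)\le I(\rho)<h_0\le\limsup_{m\to\infty}\bar h(m).
\]
In particular, $\bar M'_t/\bar M_t$ has no limit as $t\to\infty$.
\end{theorem}

\begin{proof}
See Section~\ref{pf:osc}.
\end{proof}

We do not determine which constant gaps between the threshold and $\ell_0$ lead to oscillation.

\section{Calibration: the Size of the Effect}\label{sec:cal}

Take the US parameters of \cite[Section 5]{AH}: $\psi=1.5$, $\gamma=2$, $\zeta=0.5$, $\beta=7.24069\%$, and $g(h)=0.19\,h^{0.61}/0.61$. With the discount rate and market parameters used there, Assumption~\ref{A1} holds. We express the gap in years of natural aging, that is, as $L/\beta$.

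For a constant gap, \eqref{old} survives up to about 4.8 years, and the affine asymptote in \eqref{affine} up to about 2.1 years. Table~\ref{tab} evaluates \eqref{rho} and \eqref{slope} for uniformly distributed gaps.

\begin{table}[h]
\centering
\caption{Old-age limits under the US parameters of \cite{AH}}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Gap in years & $\rho$ & Healthcare-wealth ratio & Growth rate of mortality\\
\midrule
None & 0 & 8.37\% & 0.38\%\\
Uniform on $[0,10]$ & 0.45 & 8.37\% & 0.38\%\\
Uniform on $[5,15]$ & 1.01 & 1.37\% & 4.97\%\\
Uniform on $[25,35]$ & 3.12 & 0.076\% & 6.85\%\\
\bottomrule
\end{tabular}
\end{table}

These entries are limits as $m\to\infty$, and they need not be approached within a human lifetime. We also have not re-estimated $g$. Theorem~\ref{thm:lower}, on the other hand, applies at every age. With a constant gap of 30 years, it shows that healthcare always takes less than 0.76\% of wealth per year, and that mortality always grows at a rate above 5.6\%.

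\appendix
\section{Proofs}\label{sec:proofs}

We work with $y=\log m$, $\phi(y):=\log u(e^y)$, and $p:=\phi'$, so that $\bar h(e^y)=I((\psi-1)/p(y))$ is an increasing function of $p(y)$. A tilde denotes evaluation at $y-L$. Put
\[
\Phi(z):=\frac{e^{\nu z}-1}\nu,\qquad s:=\alpha+\tilde\phi-\phi .
\]
The function $\Phi$ is strictly increasing, with $\Phi(0)=0$ and $\Phi(z+z')=\Phi(z)+e^{\nu z}\Phi(z')$. As $\zeta^{1-\gamma}=e^{\nu\alpha}$, equation \eqref{Eu} becomes
\begin{equation}\label{E}
e^{\phi}=k+H(p)+e^y\,\E[\Phi(s)],\qquad y\in\R .
\end{equation}

We call $y$ a \emph{record} of a function $R$ if $R(y)=\max_{[y-\bar\ell,y]}R$. The following maximum principle is used repeatedly.

\begin{lemma}\label{lem:record}
Let $R:\R\to\R$ be differentiable.
\begin{itemize}
\item[(i)] Suppose that $R\le C$ on $[y_1-\bar\ell,y_1]$, and that $R'(y)>0$ at every record $y>y_1$ with $R(y)>C$. If $R(y_0)>C$ for some $y_0>y_1$, then every $y\ge y_0$ is a record with $R(y)\ge R(y_0)$.
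\item[(ii)] Suppose that $\limsup_{y\to-\infty}R(y)\le0$, that $R$ grows at most linearly, and that $R'\ge kR/\beta$ at every record where $R>0$. Then $R\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $y\ge y_0$. A maximizer of $R$ on $[y_1-\bar\ell,y]$ lies to the right of $y_1$ and is a record with $R>C$. There $R'>0$, so the maximizer must be $y$.

(ii) If $R(y_0)>0$, apply (i) with $C=R(y_0)/2$ and $y_1$ sufficiently negative. Then $R'\ge kR/\beta>0$ on $[y_0,\infty)$, which contradicts linear growth.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exist}}\label{pf:exist}

Let $\bar\phi(y):=\log(k+\underline\beta+\Phi(\alpha)e^y)$, and let $\mathcal C$ be the set of $\chi\in C^1(\R)$ with $\log k\le\chi\le\bar\phi$ and $0\le\chi'\le1$.

\smallskip\noindent\textbf{Step 1: one generation.} Given $\chi\in\mathcal C$, consider the ordinary differential equation
\begin{equation}\label{one}
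H(\phi')=e^\phi-k-e^y\,\E[\Phi(\alpha+\tilde\chi-\phi)] .
\end{equation}
By \eqref{H'}, $H$ is a $C^1$ diffeomorphism of $\R$, so \eqref{one} has the form $\phi'=F(y,\phi)$ with $F\in C^1$. We have $F(y,\log k)<0$ and $F(y,\bar\phi(y))\ge1>\bar\phi'(y)$. Hence the strip $\log k\le\phi\le\bar\phi$ is invariant as $y$ decreases. Start solutions in the strip at $y=n$ and let $n\to\infty$. The Arzel\`a-Ascoli theorem gives a solution $\phi\in C^2(\R)$ in the strip, and $\phi>\log k$ because $F(y,\log k)<0$.

Differentiating \eqref{one}, we obtain
\begin{equation}\label{dp}
H'(p)p'=e^\phi(p-1)+k+H(p)+e^y\,\E\big[e^{\nu(\alpha+\tilde\chi-\phi)}(p-\tilde\chi')\big].
\end{equation}
Where $p\ge1$, this gives $p'\ge k/\beta$. Where $p\le0$, it gives $p'<kp/\beta$. So if $p$ ever left $(0,1)$, it would tend to $\pm\infty$ as $y\to\infty$, which is impossible in the strip. Thus $0<p<1$ and $\phi\in\mathcal C$.

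Let $\phi^1,\phi^2\in\mathcal C$ solve \eqref{one} with data $\chi^1\le\chi^2$, and put $R:=\phi^1-\phi^2$. Wherever $R>0$, we have $H((\phi^1)')-H((\phi^2)')\ge kR$, and so $R'\ge kR/\beta$. As $R$ is Lipschitz, $R\le0$. Hence \eqref{one} has exactly one solution $\mathcal T\chi$ in $\mathcal C$, and $\mathcal T$ is monotone.

\smallskip\noindent\textbf{Step 2: iteration.} Define
\begin{equation}\label{iter}
\phi_0:\equiv\log k,\qquad \phi_n:=\mathcal T\phi_{n-1} .
\end{equation}
These $1$-Lipschitz functions increase locally uniformly to a limit $\phi$. By \eqref{one}, their derivatives converge locally uniformly as well. Hence $\phi\in\mathcal C$ and $\mathcal T\phi=\phi$. That is, $\phi$ is a $C^2$ solution of \eqref{E} with $0<p<1$, and \eqref{dp} becomes
\begin{equation}\label{Ep}
H'(p)p'=e^\phi(p-1)+k+H(p)+e^y\,\E\big[e^{\nu s}(p-\tilde p)\big].
\end{equation}

\smallskip\noindent\textbf{Step 3: uniqueness.} For any regular solution, $\phi(-\infty)$ exists and $s$ is bounded. By \eqref{E}, $p$ has a limit at $-\infty$, and this limit must be zero. Hence
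\begin{equation}\label{young}
\phi(-\infty)=\log k,\qquad p(-\infty)=0 .
\end{equation}
Now let $\hat\phi\ge\log k$ be a Lipschitz $C^1$ function that satisfies \eqref{E} with ``$\ge$'' in place of ``$=$''. At a record of $R:=\phi-\hat\phi$ we have $s\le\hat s$. If also $R>0$ there, then $H(p)-H(\hat p)\ge kR$, so $R'\ge kR/\beta$. Lemma~\ref{lem:record}~(ii) gives
\begin{equation}\label{super}
\phi\le\hat\phi .
\end{equation}
Applying this to two regular solutions proves uniqueness.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

The first assertion follows from Theorem~\ref{thm:ver} and Lemma~\ref{lem:exist}. Let $\phi^\circ$ and $p^\circ$ correspond to $u^\circ$. As $\phi^\circ$ is increasing, it satisfies \eqref{E} with ``$\ge$'', and \eqref{super} gives $\phi\le\phi^\circ$.

Next, $p^\circ$ is nondecreasing. Indeed, by \eqref{Ep} with $L\equiv0$, the function $A:=H'(p^\circ)(p^\circ)'$ equals $k+H(p^\circ)-e^{\phi^\circ}(1-p^\circ)$. Therefore
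\[
A'=A+e^{\phi^\circ}\big((p^\circ)'-p^\circ(1-p^\circ)\big).
\]
If $A$ were negative somewhere, it would decrease from there on, contradicting $p^\circ>0$.

Now let $R:=p-p^\circ$. At a record with $R>0$, we have $p-\tilde p\ge p^\circ-\tilde p^\circ\ge0$. Using \eqref{Ep}, $p<1$, $\phi\le\phi^\circ$, and the concavity of $H$,
\[
H'(p)p'\ge e^{\phi^\circ}(p-1)+k+H(p^\circ)=H'(p^\circ)(p^\circ)'+e^{\phi^\circ}R\ge H'(p)(p^\circ)'+kR .
\]
Hence $R'\ge kR/\beta$. By \eqref{young} and Lemma~\ref{lem:record}~(ii), $p\le p^\circ$, which means $\bar h\le\bar h^\circ$.\qed

\subsection{Proof of Theorem~\ref{thm:old}}\label{pf:old}

Healthcare depends on the derivative of $\phi$, so we first show that asymptotics of $\phi$ can be differentiated.

\begin{lemma}\label{lem:semi}
The function $p'$ is bounded above on $[0,\infty)$. Consequently, if $\phi(y+t)-\phi(y)\to\kappa t$ as $y\to\infty$ for every $t>0$, then $p(y)\to\kappa$.
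\end{lemma}

\begin{proof}
By \eqref{Ep}, $q:=p'$ is differentiable. Put $R:=q+\nu p^2$, and note that
\[
q-\tilde q-\nu(p-\tilde p)^2=R-\tilde R-2\nu p(p-\tilde p).
\]
Differentiate \eqref{Ep}, insert this identity, and use \eqref{Ep} once more to eliminate $e^y\E[e^{\nu s}(p-\tilde p)]$. The result is
\begin{align*}
H'(p)R'={}&-H''(p)q^2+2H'(p)q+e^\phi\big(q-p(1-p)\big)\\
&+(1-2\nu p)\big(e^\phi(1-p)-k-H(p)\big)+e^y\,\E\big[e^{\nu s}(R-\tilde R)\big].
\end{align*}
Here $H''\le0$ and $|e^\phi(1-p)-k-H(p)|\le(1+\beta/k)e^\phi$. So $R'>0$ at every record where
\[
q>C_0:=1+(1+2|\nu|)(1+\beta/k).
\]
Choose $C\ge C_0+|\nu|$ with $R\le C$ on $[-\bar\ell,0]$. If $R(y_0)>C$ for some $y_0>0$, Lemma~\ref{lem:record}~(i) gives $q>C_0$ on $[y_0,\infty)$, contradicting $p<1$. Hence $q\le C_1:=C+|\nu|$ on $[0,\infty)$.

For $y\ge t>0$, it follows that
\[
\frac{\phi(y+t)-\phi(y)}t-C_1t\le p(y)\le\frac{\phi(y)-\phi(y-t)}t+C_1t .
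\]
Let $y\to\infty$ and then $t\downarrow0$.
\end{proof}

Define $K(\kappa):=\E[\Phi(\alpha-\kappa L)]$ for $\kappa>0$. Since $\Xi=e^{\nu(\alpha-L)}$, we have $K(1)=K_1$. The power mean in \eqref{rho} is continuous in $z$, tends to $\zeta<1$ as $z\to\infty$, and is strictly decreasing unless $L\equiv0$. Evaluating it at $z=(\psi-1)/\kappa$ shows that
\begin{equation}\label{sign}
K(\kappa)\ \hbox{ has the sign of }\ \psi-1-\kappa\rho .
\end{equation}
By \eqref{E},
\begin{equation}\label{b}
b(y):=\E[\Phi(s(y))]=e^{-y}\big(e^{\phi}-k-H(p)\big).
\end{equation}
As $p<1$, the function $e^{\phi(y)-y}$ decreases to a limit $K_\infty\ge0$, and $b\to K_\infty$. Also $s\ge\alpha-L$, so $b\ge K_1$. If $K_\infty>0$, then $\phi(y)-y$ converges, so $s\to\alpha-L$ and $b\to K_1$. Altogether,
\begin{equation}\label{Kinf}
\lim_{y\to\infty}b(y)=\lim_{y\to\infty}e^{\phi(y)-y}=\max\{K_1,0\}.
\end{equation}

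\smallskip\noindent\textbf{Case (i): $K_1>0$.} By \eqref{Kinf}, $u(m)\sim K_1m$, and Lemma~\ref{lem:semi} gives $p\to1$. It remains to prove \eqref{affine}.

The function $\xi(y):=\phi(y)-y-\log K_1$ decreases to zero, and \eqref{E} reads
\[
K_1(e^\xi-1)=e^{-y}(k+H(p))+\E\big[\Xi\,\Phi(\tilde\xi-\xi)\big].
\]
Here $\tilde\xi-\xi$ is nonnegative and tends to zero uniformly in $L$, so the last term is $(1+o(1))\E[\Xi(\tilde\xi-\xi)]$. With $\eta(y):=e^y\xi(y)>0$, we obtain
\begin{equation}\label{eta}
\big(K_1+\E[\Xi]+o(1)\big)\eta=k+\underline\beta+o(1)+\E\big[\Xi e^L\tilde\eta\big],\qquad\hbox{where }\E[\Xi e^L]=K_2+\E[\Xi].
\end{equation}
If $\liminf\eta<\infty$, then \eqref{eta} yields $(K_1-K_2)\liminf\eta\ge k+\underline\beta$. In particular, $\eta\to\infty$ when $K_1\le K_2$.

Suppose that $K_1>K_2$. If $\eta$ were unbounded on $[0,\infty)$, there would be records $y_n\to\infty$ with $\eta(y_n)\to\infty$. But \eqref{eta} gives $(K_1-K_2+o(1))\eta(y_n)\le k+\underline\beta+o(1)$. So $\eta$ is bounded, and \eqref{eta} yields $(K_1-K_2)\limsup\eta\le k+\underline\beta$. As $u(e^y)-K_1e^y\sim K_1\eta(y)$, this proves \eqref{affine}.

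\smallskip\noindent\textbf{Case (ii): $K_1=0$.} Now $L\not\equiv0$, and $\xi(y):=y-\phi(y)$ increases to infinity. By \eqref{Kinf},
\[
b=\E\big[\Xi\,\Phi(\xi-\tilde\xi)\big]\to0 .
\]
Choose $t_0>0$ with $\P(L\ge t_0)>0$. Then $\xi(y)-\xi(y-t_0)\to0$, and by monotonicity $\xi(y+t)-\xi(y)\to0$ for every $t>0$. Lemma~\ref{lem:semi} gives $p\to1$. Hence $\phi\to\infty$, and $b\sim e^{-\xi}$ by \eqref{b}.

Put $Z:=e^\xi$. Then $Z\,\Phi(\xi-\tilde\xi)=(1+o(1))(Z-\tilde Z)$ uniformly in $L$, so that
\[
\frac d{dy}\,\E\bigg[\Xi\int_{y-L}^yZ(t)dt\bigg]=\E\big[\Xi(Z-\tilde Z)\big]\sim Zb\to1 .
\]
The expectation on the left is therefore asymptotic to $y$. It is also asymptotic to $\E[L\,\Xi]Z(y)$. Since $Z(y)=m/u(m)$, assertion (ii) follows.

\smallskip\noindent\textbf{Case (iii): $K_1<0$.} Set $\kappa:=(\psi-1)/\rho\in(0,1)$ and fix $\kappa'\in(\kappa,1)$. By \eqref{sign}, $K(\kappa')<0=K(\kappa)$. At a record of $y\mapsto\phi(y)-\kappa'y$, we have $s\le\alpha-\kappa'L$ and so $b\le K(\kappa')$. As $b\to0$, this function has no records far to the right, and it is thus bounded above on $[0,\infty)$. By \eqref{b},
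\begin{equation}\label{bdecay}
|b(y)|\le Ce^{-(1-\kappa')y},\qquad y\ge0 .
\end{equation}

Since $K(\kappa)=0$, the measure $\hat\lambda(d\ell):=e^{\nu(\alpha-\kappa\ell)}\lambda(d\ell)$ is a probability measure, equivalent to $\lambda$ and with positive mean. For $Z(y):=e^{\nu(\phi(y)-\kappa y)}$, the definition of $b$ reads
\begin{equation}\label{renewal}
Z(y)=\int Z(y-\ell)\,\hat\lambda(d\ell)-\nu b(y)Z(y).
\end{equation}
Let $Q(y):=\int\int_{y-\ell}^yZ(t)\,dt\,\hat\lambda(d\ell)$. As $\log Z$ is Lipschitz, $Z/Q$ lies between two positive constants. By \eqref{renewal}, $Q'=-\nu bZ$, so $(\log Q)'$ is integrable on $[0,\infty)$ by \eqref{bdecay}. Hence $Q$ and $Z$ lie between two positive constants on $[0,\infty)$. That is, $\phi(y)-\kappa y$ is bounded there, which also gives $\liminf p\le\kappa\le\limsup p$. This proves the first part of (iii).

For the second part, we use the key renewal theorem \cite[Section XI.1]{Feller}. It states that if $F$ is a non-arithmetic probability measure on $(0,\infty)$ with finite mean and $j$ is directly Riemann integrable, then the locally bounded solution of $Z(y)=j(y)+\int_{(0,y]}Z(y-\ell)F(d\ell)$, $y\ge0$, has a finite limit at infinity. Take for $F$ the measure $\hat\lambda$ conditioned on $(0,\bar\ell]$. Then \eqref{renewal} has this form, with
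\[
j(y)=\int_{(y,\infty)}Z(y-\ell)F(d\ell)-\frac{\nu b(y)Z(y)}{\hat\lambda((0,\bar\ell])}.
\]
This function is bounded, continuous outside a countable set, and exponentially decaying, hence directly Riemann integrable. So if $L$ is not arithmetic, $Z$ converges, and its limit is positive by the bounds above. Lemma~\ref{lem:semi} gives $p\to\kappa$, that is, $\bar h\to I(\rho)$.

The final assertions follow because $I$ is strictly decreasing and $\bar M_t\to\infty$.\qed

\subsection{Proof of Proposition~\ref{prop:life}}\label{pf:life}

By \eqref{w}, a death multiplies the certainty equivalent by $e^{-s/(\psi-1)}$. Moreover, $s'=\tilde p-p$. It therefore suffices to prove that
\begin{equation}\label{smono}
s\ \hbox{ is positive and nonincreasing.}
\end{equation}
For the iterates \eqref{iter} and $n\ge1$, put $p_n:=\phi_n'$, $s_n:=\alpha+\tilde\phi_{n-1}-\phi_n$, and $\Delta_n:=-s_n'$.

Each $\phi_n$ is bounded. Indeed, if $\phi_{n-1}$ were bounded and $\phi_n$ were not, then $s_n<0$ for large $y$, and \eqref{one} would give $e^{\phi_n}\le k+\beta$ there. By \eqref{one} again, $e^y\Phi(s_n)$ is bounded, so $s_n(\infty)=0$.

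We show by induction that $\Delta_n\ge0$. Clearly $\Delta_1=p_1>0$. Let $n\ge2$ and $\Delta_{n-1}\ge0$. At a zero $y$ of $\Delta_n$ we have $p_n=\tilde p_{n-1}$. Subtract \eqref{dp} for $\phi_{n-1}$ at $y-\ell$ from \eqref{dp} for $\phi_n$ at $y$ to get
\[
H'(p_n)\Delta_n'=\big(e^{\phi_n}-e^{\tilde\phi_{n-1}}\big)(p_n-1)-e^{y-\ell+\nu\tilde s_{n-1}}\tilde\Delta_{n-1}<0,
\]
where we used $\phi_n>\tilde\phi_n\ge\tilde\phi_{n-1}$ and $p_n<1$. So if $\Delta_n(y_0)<0$, then $\Delta_n<0$ on all of $[y_0,\infty)$. In that case $s_n$ increases to zero and is negative on $[y_0,\infty)$. By \eqref{one}, $H(p_n)\ge e^{\phi_n(y_0)}-k>0$ there, which contradicts the boundedness of $\phi_n$. Hence $\Delta_n\ge0$.

Each $s_n$ is therefore nonincreasing and nonnegative, and so is the limit $s$. If $s(y_0)=0$, then $s=0$ on $[y_0,\infty)$. There, $\phi$ would be bounded by \eqref{E} and yet satisfy $\phi=\tilde\phi+\alpha$. This contradiction proves \eqref{smono}.\qed

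\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

Condition \eqref{proviso} says that $e^{-\ell}\Phi(\alpha)\le\alpha$. If $\gamma<1$, then $\Phi$ is concave and $\Phi(z)\le z$, so the condition holds. If $\gamma>1$, then $\Phi$ is convex. In both cases,
\begin{equation}\label{Phiz}
e^{-\ell}\Phi(z)\le z\qquad\forall z\in[0,\alpha].
\end{equation}
Put $A:=1/(1-e^{-\ell})$, $d:=\phi-\tilde\phi=\alpha-s$, and $R:=p-Ad$. By \eqref{smono}, $0<d<\alpha$ and $\tilde s-s=d-\tilde d\in[0,\alpha]$.

From \eqref{E} and \eqref{Ep},
\[
H'(p)p'=e^\phi p-e^y\Phi(s)+e^{y+\nu s}(p-\tilde p).
\]
From the concavity of $H$, and \eqref{E} at $y$ and at $y-\ell$,
\[
H'(p)d'\le H(p)-H(\tilde p)=e^\phi(1-e^{-d})-e^y\Phi(s)+e^{y-\ell}\Phi(\tilde s).
\]
Subtract $A$ times the second relation from the first. Using $1-e^{-d}\le d$, $A-1=Ae^{-\ell}$, and $\Phi(\tilde s)-\Phi(s)=e^{\nu s}\Phi(d-\tilde d)$, we obtain
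\[
H'(p)R'\ge e^\phi R+e^{y+\nu s}\big(p-\tilde p-Ae^{-\ell}\Phi(d-\tilde d)\big)\ge e^\phi R+e^{y+\nu s}(R-\tilde R),
\]
where the last step is \eqref{Phiz}. Hence $R'\ge kR/\beta$ at every record with $R>0$. The function $R$ is bounded, and $R(-\infty)=0$ by \eqref{young}. Lemma~\ref{lem:record}~(ii) gives $p\le Ad<A\alpha$. Therefore $g'(\bar h)=(\psi-1)/p>z_\ell$.\qed

\subsection{Proof of Theorem~\ref{thm:osc}}\label{pf:osc}

By \eqref{young}, we can choose $y_1<y_2$, independent of $\ell$, such that
\[
\phi^\circ(y_1)\le\log k+\frac\alpha4,\qquad ke^{2\alpha-y_2}\le\Phi\Big(\frac\alpha4\Big).
\]
Let $\ell\ge y_2-y_1$. By \eqref{smono}, $\phi$ increases by less than $\alpha$ over any interval of length $\ell$. Together with $\phi\le\phi^\circ$ and $y_2-\ell\le y_1$, this gives, for $n\ge0$,
\begin{equation}\label{up}
\phi(y_1+n\ell)\le\log k+n\alpha+\frac\alpha4,\qquad \phi(y_2+n\ell)\le\log k+(n+2)\alpha .
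\end{equation}
By \eqref{E}, $\Phi(s)\le e^{\phi-y}$, and so
\[
\Phi\big(s(y_2+n\ell)\big)\le\Phi\Big(\frac\alpha4\Big)e^{-n(\ell-\alpha)} .
\]
In particular, $s(y_2)\le\alpha/4$. Since $\Phi(z)\ge e^{-|\nu|\alpha}z$ on $[0,\alpha]$, we also have $\sum_{n\ge1}s(y_2+n\ell)\le\alpha/4$ for all large $\ell$. For such $\ell$,
\[
\phi(y_2+n\ell)=\phi(y_2-\ell)+\sum_{i=0}^n\big(\alpha-s(y_2+i\ell)\big)\ge\log k+n\alpha+\frac\alpha2 .
\]
Comparing with \eqref{up}, we see that $\phi$ rises by at least $\alpha/4$ on each interval $[y_1+n\ell,y_2+n\ell]$. Hence
\[
\limsup_{y\to\infty}p(y)\ge\kappa_0:=\frac\alpha{4(y_2-y_1)},
\]
and $\limsup\bar h\ge h_0:=I((\psi-1)/\kappa_0)>0$, where $h_0$ does not depend on $\ell$. On the other hand, $\liminf\bar h\le I(\rho)$ for $\ell>\alpha$, by Theorem~\ref{thm:old}~(iii). As $I(\rho)=I(\ell/\log(1/\zeta))\to0$ when $\ell\to\infty$, the proof is complete.\qed

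\end{document}
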